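# FERMMA: Minimax Expected Risk for Matrix Approximation under Arbitrary Sampling, with Near-Optimal Rank and Polylogarithmically Many Epochs per Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

ERMMA trains matrix approximation (MA) models by stochastic gradient descent with randomly shrunk steps. Its expected risk analysis requires a convex loss, and it gives no guarantee until the sample is about as large as the rating matrix. This paper proposes a factor-wise version (FERMMA) and analyzes it on the non-convex factorized model. With $d$ users and items and $n\ge d$ examples from an arbitrary distribution, its expected risk is within $O(\sqrt{d/n})$ of the best model with bounded feature vectors of any length. The learned model has rank $k=\tilde O(\sqrt{n/d})$, and training takes $\tilde O(nk)$ operations. The risk bound is optimal up to a constant, and the rank is optimal up to logarithmic factors. Up to logarithmic factors, the running time is that of one ordinary epoch at rank $k$. The results cover rating prediction and pairwise item ranking.

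## Introduction

An MA-based recommender system assigns a feature vector to every user and item, and predicts a rating by an inner product. The vectors are usually fitted by stochastic gradient descent (SGD) (Funk 2006; Paterek 2007). Li et al. (2017) introduced ERMMA, which shrinks a random fraction of the SGD steps. Their main theorem (Theorem 6) states an expected risk bound based on the stability theory of Hardt, Recht, and Singer (2016).

That theory has two limitations for MA. It assumes convexity, which the factorized loss lacks. Also, when applied to the entries of an $m_1\times m_2$ matrix, it gives an error of order $\sqrt{m_1m_2/n}$, which is uninformative for sparse data. The right order is $\sqrt{(m_1+m_2)/n}$, attained by max-norm constrained risk minimization (Srebro and Shraibman 2005), which is a semidefinite program. The global guarantees that we know for factorized SGD assume uniform sampling of an incoherent low-rank matrix (Jin, Kakade, and Netrapalli 2016; Ge, Lee, and Ma 2016).

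This paper shows that shrunk SGD attains the right order without such assumptions, provided that it is applied to one latent factor at a time and with a suitable regularizer. Each factor needs only polylogarithmically many epochs. Reaching the statistical accuracy $\epsilon=\sqrt{d/n}$ costs $\tilde O(n/\epsilon)$ operations in total. The best distribution-free bound that we can read off from published results, for any algorithm, is $\tilde O(n/\epsilon^{4.5})$. The regularizer makes the gradient matrix increase in the semidefinite order whenever a factor is added. The main technical result shows that a factor trained by SGD removes a definite amount of negative curvature, whatever the pattern of observed entries.

## Problem Formulation

This section introduces the risks, the model class and the shrunk SGD update.

### Empirical Risk vs. Expected Risk

Let $S=(x_1,\dots,x_n)$ be drawn i.i.d. from an unknown distribution $\mathcal D$. For a loss $f$ and a model $W$, write
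$$R_S(W)=\frac1n\sum_{x\in S}f(W;x),\qquad R(W)=\mathbb E_{x\sim\mathcal D}f(W;x).$$
Like Li et al., we compare the expected risk of the learned model with $\mathbb E\min_WR_S(W)$. This benchmark is at most $\min_WR(W)$.

### Low-Rank Matrix Approximation

There are $m_1$ users and $m_2$ items, indexed together by $\{1,\dots,d\}$ with $d=m_1+m_2$. A model is a matrix $W\in\mathbb R^{d\times k}$ whose rows $W_a$ are the feature vectors.

Fix a constant $p\ge2$. An example $x$ consists of a label $y$, a set $I_x$ of $p$ indices, and a symmetric matrix $A_x$ supported on $I_x\times I_x$. The diagonal of $A_x$ is zero, and the absolute values of its entries sum to at most 1. The loss is
$$f(W;x)=\ell(\langle A_x,WW^\top\rangle,y).\tag{1}$$
In rating prediction, $p=2$ and $A_x=\frac12(e_ie_j^\top+e_je_i^\top)$ for a user $i$ and an item $j$, so the prediction is $W_i\cdot W_j$.

We assume that $\ell(\cdot,y)$ is convex, that $|\ell'|\le1$, that $\ell'$ is $\beta$-Lipschitz with $\beta\ge1$, and that $\mathbb E|\ell(0,y)|<\infty$. Nothing else is assumed about $\mathcal D$. The loss (1) is in general not convex in $W$.

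Let $\mathcal W_c$ be the set of models, with any number of columns, such that $\|W_a\|^2\le c$ for all $a$. The rating matrices represented by $\mathcal W_1$ are exactly those of max-norm at most 1.

### Solving LRMA Problems

At step $t$, ERMMA draws $x_t$ uniformly from $S$ and multiplies its gradient by an independent weight $\xi_t$. The weight equals $\lambda\in[0,1]$ with probability $s$ and equals 1 otherwise. We allow all $s$ and $\lambda$ with
$$\bar\xi=\mathbb E\xi_t=1-s+s\lambda>0.$$

## FERMMA: Factor-wise Expected Risk Minimized Matrix Approximation

We describe the method, bound its generalization and optimization errors, and combine the two bounds.

### Optimization Problem of FERMMA

Let $J_x$ be the diagonal projector onto $I_x$, and let $\operatorname{tr}_xX=\operatorname{tr}(J_xX)$. As a function of $X=WW^\top$, the regularized loss and its gradient are
$$\phi_x(X)=\ell(\langle A_x,X\rangle,y)+\beta(\operatorname{tr}_xX-p)^2,$$
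$$\Gamma_x(X)=\ell'(\langle A_x,X\rangle,y)A_x+2\beta(\operatorname{tr}_xX-p)J_x.$$
The regularizer is chosen for the following property.

**Lemma 1.** *For all $X,Q\succeq0$,*
$$\beta(\operatorname{tr}_xQ)J_x\preceq\Gamma_x(X+Q)-\Gamma_x(X)\preceq3\beta(\operatorname{tr}_xQ)J_x.$$

*Proof.* We have $\pm A_x\preceq J_x$, so $\ell'$ changes by at most $\beta|\langle A_x,Q\rangle|\le\beta\operatorname{tr}_xQ$. The regularizer contributes exactly $2\beta(\operatorname{tr}_xQ)J_x$. □

Let $n_a$ count the examples $x\in S$ with $a\in I_x$. Indices with $n_a=0$ receive zero rows and take no part in training. FERMMA starts from a model with no columns and repeats the following *stage* $K$ times.

1. **Decay.** Replace $W$ by $\sqrt{1-\mu}\,W$, and let $X=WW^\top$.
2. **Train one factor.** Draw the entries of a vector $w_0$ independently and uniformly from $[-\sigma,\sigma]$. For $t=0,\dots,\tau-1$, take the shrunk SGD step
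$$w_{t+1,a}=w_{t,a}-\frac{\alpha\xi_t}{1+dn_a/n}\big(\Gamma_{x_t}(X+w_tw_t^\top)w_t\big)_a.\tag{2}$$
3. **Average.** Append to $W$ the $q$ columns of $(q\tau)^{-1/2}\sum_{t<\tau}w_tg_t^\top$, where the $g_t\sim N(0,I_q)$ are independent.

The output $\hat W$ is obtained by scaling every row longer than $\sqrt{2p}$ back to that length.

The vector in parentheses in (2) is half the gradient of the regularized loss with respect to the new factor. It has at most $p$ nonzero entries. Step 3 stores an unbiased rank-$q$ sketch of the averaged iterate $\frac1\tau\sum_tw_tw_t^\top$.

For a target accuracy $\epsilon\in(0,1]$, let $\Lambda=\lceil C\ln(nd\beta/(\bar\xi\epsilon))\rceil$, where $C$ is a sufficiently large constant depending only on $p$. With $\omega=10^{-3}$, set
$$B=20p(p+1)\beta\Lambda,\quad \kappa=\frac{\omega\epsilon}{\Lambda^2},\quad \alpha=\frac{\kappa}{B^2},\quad h=\frac{\alpha\bar\xi}{d},\quad \tau=\Big\lfloor\frac{\Lambda^2}{h\epsilon}\Big\rfloor,$$
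$$\mu=\frac{\omega\kappa}{8B},\quad K=\Big\lceil\frac{2\Lambda}{\mu}\Big\rceil,\quad q=11\Lambda,\quad \sigma=e^{-\Lambda^2/2-\Lambda}.\tag{3}$$
The notation $\tilde O$ hides powers of $\Lambda$ and constants depending on $p$.

### Generalization Error Analysis

Since $\hat W\in\mathcal W_{2p}$, its generalization error is controlled by the argument of Srebro and Shraibman (2005).

**Theorem 1.** $\mathbb E\sup_{W\in\mathcal W_{2p}}(R(W)-R_S(W))\le12p\sqrt{d/n}$.

*Proof.* By Grothendieck's inequality, $WW^\top$ lies in $2pK_G$ times the convex hull of $\{uv^\top:u,v\in\{\pm1\}^d\}$, where $K_G<1.783$. This set has at most $4^d$ elements, and $|\langle A_x,uv^\top\rangle|\le1$. Symmetrization, the contraction inequality and Massart's finite class lemma give the bound $4pK_G\sqrt{2\ln(4^d)/n}\le12p\sqrt{d/n}$. □

### Optimization Error Analysis

The next theorem is the main technical result. It holds for every sample.

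**Theorem 2.** *For every $S$, FERMMA with the parameters (3) satisfies*
$$\mathbb E[R_S(\hat W)\mid S]\le\min_{W\in\mathcal W_1}R_S(W)+(2p+4)\epsilon.$$
*The output has $k=\tilde O(\beta/\epsilon)$ columns. The method takes $T=K\tau=\tilde O(\beta^3d/(\bar\xi\epsilon^3))$ SGD steps and $\tilde O(T+nk)$ arithmetic operations.*

*Proof.* See Parts A–E of the supplementary material. □

**Remark 1.** A small new factor grows along the directions of most negative curvature, as in the power method. For an irregular sample, these directions may involve very few users and items, so a stage may barely reduce the loss. We therefore measure progress by a smoothed least eigenvalue of the gradient matrix. If a stage failed to improve it, the mean Jacobian of the final factor with respect to $w_0$ would be exponentially large. This is impossible because the factor stays bounded.

### Expected Risk Analysis

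We first recall the convex bound.

**Theorem 3** (Hardt, Recht, and Singer 2016). *Let $f(\cdot;x)$ be convex, $L$-Lipschitz and $\beta$-smooth, and let an empirical minimizer $w_*^S$ lie within distance $D$ of the starting point. Run $T$ steps of SGD with a suitably tuned constant step size, assumed to be at most $2/\beta$. Then the average iterate satisfies*
$$\mathbb ER(\bar w_T)\le\mathbb ER_S(w_*^S)+DL\sqrt{1/T+2/n}.$$

**Remark 2.** Theorem 6 of Li et al. (2017) asserts that shrinkage replaces $2/n$ by $2\bar\xi^2/(\lambda n)$. This cannot hold for all the stated parameters. Let $\operatorname{hub}(u)=u^2/2$ for $|u|\le1$ and $|u|-1/2$ otherwise. Take $f(w;x)=\operatorname{hub}(w-x)$ with $x$ uniform on $\{\pm1\}$, and take $n=1$ and $w_0=0$. Then $D=L=1$ and $R_S(w_*^S)=0$, while $R(w)\ge1/2$ for all $w$. For $s=0.99$, $\lambda=0.01$ and $T=100$, the asserted bound is below $0.3$. We therefore use Theorem 3 as the convex baseline.

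Our main theorem follows.

**Theorem 4.** *For every distribution $\mathcal D$, all $s,\lambda$ with $\bar\xi>0$, and every $\epsilon\in(0,1]$, FERMMA satisfies*
$$\mathbb ER(\hat W)\le\mathbb E\min_{W\in\mathcal W_1}R_S(W)+12p\sqrt{\frac dn}+(2p+4)\epsilon,$$
*and $\epsilon=\tilde O\big(\beta(d/(\bar\xi T))^{1/3}\big)$ in terms of the number of steps.*

*In particular, let $n\ge d$, let $\beta$ and $\bar\xi$ be constants, and take $\epsilon=\sqrt{d/n}$. Then the excess over the benchmark is at most $(14p+4)\sqrt{d/n}$, the model has $k=\tilde O(\sqrt{n/d})$ columns, each stage runs $\tilde O(1)$ epochs, and training takes $\tilde O(nk)$ operations.*

*Proof.* Add the bounds of Theorems 1 and 2. For the last claims, note that $\tau=\tilde O(\beta^2d/(\bar\xi\epsilon^2))$. □

Neither the risk nor the rank can be substantially reduced.

**Theorem 5.** *Consider rating prediction with $\beta\le2$.*

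*(a) If $n\ge d$, there is a loss such that every learning algorithm has, for some distribution, expected risk at least $\min_{\mathcal W_1}R+\frac1{32}\sqrt{d/n}$.*

*(b) If $m_1,m_2\ge2k$, there are a loss and a distribution such that every rating matrix of rank at most $k$ has risk at least $\min_{\mathcal W_1}R+\frac1{8k}$.*

*Proof.* See Part F of the supplementary material. □

**Remark 3.** Suppose Theorem 3 is applied to the matrix entries, with uniformly sampled ratings of unit size and initial point zero. Then $D$ is of order at least $\sqrt{\min\{n,m_1m_2\}}$, so the bound becomes small only when $n\gg m_1m_2$. Theorem 4 needs only $n\gg m_1+m_2$. By Theorem 5(a), no choice of $s$ and $\lambda$ can improve its order.

## Extension of FERMMA

This section applies Theorem 4 to the losses used in recommender systems.

### Square Loss and Low-Rank Targets

For ratings in $[-1,1]$, let $\ell(z,y)=(z-y)^2/4$ for $|z|\le1$, continued by its tangent lines outside this interval. This loss satisfies our assumptions. It is at least a quarter of the squared error of the prediction clipped to $[-1,1]$.

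A rank-$r$ matrix with entries in $[-1,1]$ has max-norm at most $\sqrt r$ (Linial et al. 2007). Apply Theorem 4 to $\ell(\sqrt r\,z,y)/\sqrt r$ and multiply the predictions by $\sqrt r$. After clipping, their expected mean square error is within $O(\sqrt{rd/n})$ of that of the best such matrix.

### Item Ranking

Suppose an example records that user $i$ prefers item $j$ to item $j'$. Take $p=3$ and
$$A_x=\tfrac14\big(e_i(e_j-e_{j'})^\top+(e_j-e_{j'})e_i^\top\big).$$
The prediction is $\frac12W_i\cdot(W_j-W_{j'})$. Theorem 4 then covers the pairwise logistic loss under any distribution of triples.

### Non-smooth Losses

A convex 1-Lipschitz loss is within $\epsilon/2$ of its Moreau envelope with parameter $\epsilon$, for which $\beta=1/\epsilon$. Training on the envelope gives the risk bound of Theorem 4 with an additional $\epsilon/2$. It uses $\tilde O(\epsilon^{-2})$ columns and $\tilde O(d/(\bar\xi\epsilon^6))$ steps.

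## Related Work

The stability analysis of SGD has been extended to losses without a Lipschitz bound (Lei and Ying 2020) and to non-smooth losses (Bassily et al. 2020). Nguyen-Cung and Nguyen (2026) removed a logarithmic factor from high-probability bounds for uniformly stable algorithms. The convex risk bounds obtained in this way depend on a Euclidean distance to the comparator, so the obstacle in Remark 3 remains.

The statistical rate of max-norm learning is known (Srebro and Shraibman 2005; Cai and Zhou 2016). Our contribution is to attain it by factorized SGD, at the stated rank and cost. Hazan, Kale, and Shalev-Shwartz (2012) gave distribution-free matrix prediction algorithms that use a matrix exponential in every round. The Frank–Wolfe method on the max-norm ball (Jaggi 2013) solves $O(1/\epsilon)$ semidefinite programs with diagonal constraints. Lee and Padmanabhan (2020) solve each in time $\tilde O(n/\epsilon^{3.5})$, which gives the $\tilde O(n/\epsilon^{4.5})$ figure quoted in the introduction. That approach respects the norm constraint exactly. FERMMA relaxes it by a constant factor, which changes only the constant in the risk.

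For non-convex MA, Jin, Kakade, and Netrapalli (2016) proved fast convergence of SGD from a spectral initialization. Ge, Lee, and Ma (2016) excluded spurious local minima with a row penalty, and Cai, Lu, and You (2026) obtained near-optimal sample sizes for Riemannian methods. These works recover the matrix, which is a stronger conclusion than ours, but they require uniform sampling and an incoherent low-rank target. Mei et al. (2017) showed that rank $O(1/\epsilon)$ suffices for the MaxCut relaxation on any graph, with an iteration bound that grows linearly in the dimension.

Several ingredients come from earlier work. Training one factor at a time is due to Funk (2006) and was used by Paterek (2007). Alternating decay with low-rank additions is the scheme of Hazan (2008), which Jaggi and Sulovský (2010) connected to Funk's method. Trace-exponential potentials and random sketches are standard in matrix multiplicative weights (Arora and Kale 2007; Carmon et al. 2019), and monotone updates appear in positive semidefinite programming (Peng and Tangwongsan 2012). Sensitivity to a random perturbation underlies the saddle point analysis of Jin et al. (2021). Huang et al. (2022) bound random matrix products in Schatten norms.

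## Conclusion

Applied one factor at a time, shrunk SGD attains the minimax expected risk for MA under every sampling distribution, with nearly the smallest possible rank. The result is theoretical: the constants are not tuned for practice, and operations are counted in exact arithmetic. We do not claim that shrinkage improves on ordinary SGD steps. Whether the same guarantee holds when all factors are updated together with plain $L_2$ regularization is not settled here.

## Supplementary Material

### A. Notation

In Parts A–E the sample $S$ is fixed, and indices with $n_a=0$ are deleted. We write $\hat{\mathbb E}$ for the average over $x\in S$, and $\mathbb E_t$ for the expectation given everything before the draw of $(x_t,\xi_t)$. For matrices, $\|\cdot\|$ is the operator norm. For a random vector or matrix, $\|Y\|_{L^j}=(\mathbb E\|Y\|_F^j)^{1/j}$.

A quantity is *negligible* if it is at most $e^{-\Lambda}$ times a fixed polynomial in $n,d,\beta,1/\epsilon,1/\bar\xi$ and $\Lambda$. A sum of $K$ or $\tau$ such terms is negligible. We take $C$ large enough that each negligible quantity below is at most $\omega\epsilon$, and that $\Lambda\ge\max\{6(\ln d+1)/\omega,(p+1)^2\}$.

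Let $\pi_a=n_a/n+1/d$ and $\Pi=\operatorname{diag}(\pi)$. Then
$$\operatorname{tr}\Pi\le p+1,\qquad\Pi^{-1}\preceq dI,\qquad\hat{\mathbb E}\,\Pi^{-1}J_x\preceq I.$$
Define $|w|_x^2=w^\top J_xw$ and $F=\hat{\mathbb E}\phi_x$, and put
$$G_x(X)=\Pi^{-1/2}\Gamma_x(X)\Pi^{-1/2},\quad G(X)=\hat{\mathbb E}G_x(X),\quad N(Q)=\beta\,\hat{\mathbb E}[(\operatorname{tr}_xQ)\Pi^{-1}J_x].$$
By Lemma 1, for $Q\succeq0$,
$$0\preceq N(Q)\preceq G(X+Q)-G(X)\preceq3N(Q).\tag{4}$$
With $v_t=\Pi^{1/2}w_t$ and $h_t=\alpha\xi_t/d$, the update (2) reads
$$v_{t+1}=\big(I-h_tG_{x_t}(X+w_tw_t^\top)\big)v_t.$$

Put $\nu=h\kappa=\alpha hB^2$, so that $\nu\tau\le\omega$. We have $\mathbb Eh_t=h$ and $d\,\mathbb Eh_t^2\le\alpha h$. Suppose the matrices $\Gamma'_x$ are determined before step $t$, symmetric, supported on $I_x\times I_x$, and of norm at most $B$. Then $Z=h_t\Pi^{-1/2}\Gamma'_{x_t}\Pi^{-1/2}$ obeys $Z^2\preceq h_t^2dB^2\Pi^{-1}J_{x_t}$, and
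$$\|Z\|\le\alpha B\le1,\qquad\|\mathbb E_tZ\|\le hB,\qquad\mathbb E_tZ^2\preceq\nu I.\tag{5}$$

Within a stage, $X$ denotes the Gram matrix after the decay, and $Q=\frac1\tau\sum_{t<\tau}w_tw_t^\top$. The stage ends at $X+\hat Q$. Given the iterates, $\hat Q$ is the average of $q$ independent matrices $cc^\top$ with $c\sim N(0,Q)$.

Call the stage *regular* if $\max_aX_{aa}\le4(p+1)\Lambda$. In a regular stage,
$$1+2\beta|\operatorname{tr}_xX-p|+9p(p+1)\beta\le B\quad\text{for all }x.\tag{6}$$
Statements about one stage are conditional on all earlier stages.

### B. The Iterates Stay Bounded

**Lemma 2.** *In a regular stage, $w_{t,a}^2\le p+1$ for all $t$ and $a$. Consequently $|w_t|_x^2\le p(p+1)$ and $\|v_t\|\le p+1$.*

*Proof.* We use induction on $t$. An updated entry has the form
$$w_a'=(1-\eta c)w_a-\eta\,\ell'\cdot(A_xw)_a,\qquad c=2\beta(\operatorname{tr}_xX+|w|_x^2-p),\tag{7}$$
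where $\eta=h_t/\pi_a\le\alpha$. By (6), $|c|+1\le B$. Also $|(A_xw)_a|\le\max_{a'\in I_x}|w_{a'}|$.

If $w_a^2\ge p+\frac12$, then $c\ge1$, so $|w_a'|\le(1-\eta)\sqrt{p+1}+\eta\sqrt{p+1}$. Otherwise $|w'_a|\le\sqrt{p+1/2}+\alpha B\sqrt{p+1}\le\sqrt{p+1}$, because $\alpha B\le1/(4p+4)$. □

By Lemmas 1 and 2 and (6), the bounds (5) apply to the SGD steps of a regular stage.

Let $X_l$ be the Gram matrix after stage $l$, with $X_0=0$. Let $\mathcal S_l$ be the event that $Q_{aa}/2\le\hat Q_{aa}\le2Q_{aa}$ for all $a$ in stage $l$. Let $\mathcal G_l$ be the event that, for every $j\le l$, both $\mathcal S_j$ and $\max_a(X_j)_{aa}\le4(p+1)\Lambda$ hold. On $\mathcal G_{l-1}$, stage $l$ is regular.

**Lemma 3.** *The probability that $\mathcal G_K$ fails is negligible.*

*Proof.* Given $Q$, the variable $\hat Q_{aa}$ has the law of $Q_{aa}\chi_q^2/q$. The Chernoff bounds for $\chi^2_q$ give
$$\Pr(\mathcal S_l^c)\le d\big((\sqrt e/2)^{q/2}+(2/e)^{q/2}\big)\le2de^{-\Lambda}.$$

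To control the diagonal, define
$$\operatorname{av}_a(X)=\frac1{pn_a}\sum_{x\in S:\,a\in I_x}\operatorname{tr}_xX,\qquad\Psi_a(X)=\exp\Big(\frac{X_{aa}-\frac12\operatorname{av}_a(X)}{2p+2}\Big).$$
Here $\operatorname{av}_a(X)$ is a weighted average of diagonal entries. Consider a regular stage $l$. If $X_{aa}<3p$, then $\Psi_a(X+\hat Q)\le e^{5/2}<13$ on $\mathcal S_l$.

Suppose instead that $X_{aa}\ge3p$. Then $c\ge4p$ in (7) whenever $a\in I_x$. Convexity of the square gives
$$w_a'^2\le(1-4p\eta)w_a^2+\frac{\eta}{4p}|w|_x^2.$$
Take expectations and sum over $t$. Using $h\tau\ge1$ and $\pi_a\le2$, we obtain
$$\mathbb E\big[4pQ_{aa}-\tfrac14\operatorname{av}_a(Q)\big]\le\frac{\sigma^2n\pi_a}{n_ah\tau}\le2n\sigma^2.$$
Hence $\mathbb EQ_{aa}\le\frac1{32}\mathbb E\operatorname{av}_a(Q)+n\sigma^2$.

On $\mathcal S_l$ we have $\Psi_a(X+\hat Q)\le\Psi_a(X)e^{u-u'}$, where $u=Q_{aa}/(p+1)$ and $u'=\operatorname{av}_a(Q)/(8p+8)$. Both lie in $[0,1]$ by Lemma 2, so
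$$\mathbb Ee^{u-u'}\le1+2\mathbb Eu-\tfrac12\mathbb Eu'\le1+n\sigma^2.$$

The decay changes $\Psi_a$ into $\Psi_a^{1-\mu}\le\Psi_a+1$. Therefore $\psi_l=\mathbb E[\Psi_a(X_l);\mathcal G_{l-1}\cap\mathcal S_l]$ satisfies $\psi_l\le(1+n\sigma^2)(\psi_{l-1}+14)$ with $\psi_0=1$. Since $Kn\sigma^2$ is negligible, $\psi_l\le30K$.

If the largest diagonal entry of $X_l$ exceeds $4(p+1)\Lambda$, then $\Psi_a(X_l)>e^\Lambda$ at the corresponding index. Markov's inequality and a union bound give $\Pr(\mathcal G_K^c)\le Kd(30K+2)e^{-\Lambda}$. □

### C. A Stage Nearly Preserves the Objective

**Lemma 4.** *In a regular stage,*
$$\mathbb EF(X+\hat Q)\le F(X)+\kappa\,\mathbb E\operatorname{tr}(\Pi\hat Q)+(p+1)\sigma^2.$$

*Proof.* For $c\sim N(0,Q)$ and $A\in\{A_x,J_x\}$, the variance of $c^\top Ac$ is $2\|Q^{1/2}AQ^{1/2}\|_F^2\le2(\operatorname{tr}_xQ)^2$. Smoothness, followed by Jensen's inequality and $q\ge3$, gives
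$$\mathbb E[\phi_x(X+\hat Q)\mid(w_t)_t]\le\phi_x(X+Q)+\frac{3\beta}q(\operatorname{tr}_xQ)^2\le\frac1\tau\sum_{t<\tau}\big(\phi_x(X+w_tw_t^\top)+\beta|w_t|_x^4\big).$$
Since $\ell$ is convex and the regularizer is quadratic,
$$\phi_x(X+ww^\top)+\beta|w|_x^4\le\phi_x(X)+w^\top\Gamma_x(X+ww^\top)w.$$
Thus $\mathbb EF(X+\hat Q)-F(X)\le\frac1\tau\sum_{t<\tau}a_t$, where $a_t=\mathbb E\,v_t^\top G(X+w_tw_t^\top)v_t$. By (5),
$$2ha_t\le\mathbb E\|v_t\|^2-\mathbb E\|v_{t+1}\|^2+h\kappa\,\mathbb E\|v_t\|^2.$$
Sum over $t$, and use $\|v_0\|^2\le(p+1)\sigma^2$, $h\tau\ge1$ and $\frac1\tau\sum_t\mathbb E\|v_t\|^2=\mathbb E\operatorname{tr}(\Pi\hat Q)$. □

### D. A Stage Removes Negative Curvature

For a symmetric matrix $G$, let $\gamma(G)=\max\{0,-\lambda_{\min}(G)\}$, and define
$$\Phi(G)=\inf\{u>0:\operatorname{tr}e^{-\Lambda^2G/u}\le e^{\Lambda^2}\}.$$
The trace of the exponential is convex and monotone. Hence $\Phi$ is the gauge of a convex set with $0$ in its interior. It is subadditive, and it is nonincreasing in the semidefinite order. Since $d\le e^{\Lambda^2/2}$,
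$$\gamma(G)\le\Phi(G)\le2\gamma(G),\qquad\Phi(G-uI)\le\Phi(G)+2u\quad(u\ge0).\tag{8}$$

We need two estimates for random matrix products.

**Lemma 5.** *Let $Z_t$ be random symmetric matrices with $\|Z_t\|\le1$, $\mathbb E_tZ_t^2\preceq\nu I$ and $\mathbb E_tZ_t\succeq-h\gamma I$, where $\gamma\ge0$. Put $\varrho=1+h\gamma$.*

*(a) If $Y$ is determined before step $t$, then*
$$\mathbb E_t\|(I-Z_t)Y\|_F^2\le\varrho^2(1+\nu)\|Y\|_F^2,\qquad\mathbb E_t\|(I-Z_t)Y\|_F^4\le\varrho^4(1+11\nu)\|Y\|_F^4.$$

*(b) If the $Z_t$ are i.i.d. and $P=I-\mathbb EZ_0\succeq I/2$, then $L_t=(I-Z_{t-1})\cdots(I-Z_0)$ satisfies*
$$\mathbb E\|L_t-P^t\|_F^2\le\big((1+4\nu)^t-1\big)\|P^t\|_F^2.$$

*Proof.* (a) Normalize $\|Y\|_F=1$ and write $\|(I-Z_t)Y\|_F^2=1+\chi$. Then $\mathbb E_t\chi\le2h\gamma+\nu$. Also $|\chi|\le3\|Z_tY\|_F$, so $\mathbb E_t\chi^2\le9\nu$. Both claims follow.

(b) Let $E=Z_0-\mathbb EZ_0$ and $\mathcal N(\Sigma)=\mathbb E[E\Sigma E]$. Write $\|\cdot\|_{(u)}$ for the Schatten $u$-norm. For $\Sigma\succeq0$, take orthonormal eigenbases $(b_j)$ of $\Sigma$ and $(b'_i)$ of $\mathcal N(\Sigma)$. The matrix with entries $\mathbb E\langle b'_i,Eb_j\rangle^2$ maps the eigenvalues of $\Sigma$ to those of $\mathcal N(\Sigma)$. Its row and column sums are at most $\nu$. Hence $\|\mathcal N(\Sigma)\|_{(u)}\le\nu\|\Sigma\|_{(u)}$ for $1\le u\le\infty$.

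The matrices $\Sigma_j=\mathbb EL_jL_j^\top$ satisfy $\Sigma_0=I$ and
$$\Sigma_{j+1}=P\big(\Sigma_j+P^{-1}\mathcal N(\Sigma_j)P^{-1}\big)P.$$
For $0\le j<t$, with $t/0=\infty$, Hölder's inequality for Schatten norms gives
$$\|\Sigma_{j+1}\|_{(t/(j+1))}\le\|P\|_{(2t)}^2(1+4\nu)\|\Sigma_j\|_{(t/j)}.$$
Multiplying these inequalities yields $\operatorname{tr}\Sigma_t\le(1+4\nu)^t\operatorname{tr}P^{2t}$. Since $\mathbb EL_t=P^t$, the claim follows. □

**Lemma 6.** *Consider a regular stage, and write $G=G(X)$ and $G'=G+\frac12N(Q)$. If $\Phi(G)\ge\epsilon$, then $\Phi(G')\le\Phi(G)-\kappa$ with probability at least $\omega$.*

*Proof.* Write $\Phi=\Phi(G)$, $\gamma=\gamma(G)$, $\varrho=1+h\gamma$ and $\theta=\Lambda^2/\Phi$. Then $\operatorname{tr}e^{-\theta G}=e^{\Lambda^2}$, and $\Lambda^2/2\le\theta\gamma\le\Lambda^2$ by (8). Define
$$\rho=\frac{e^{-\theta G}}{\operatorname{tr}e^{-\theta G}},\qquad\rho'=\frac{e^{-\theta G'}}{\operatorname{tr}e^{-\theta G'}},\qquad\Delta=\Lambda^2-\ln\operatorname{tr}e^{-\theta G'}\ge0.$$
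Let $\Delta_0=\theta\kappa=\omega\epsilon/\Phi\le\omega$. If $\Delta>\Delta_0$, then with $u=\Phi/(\Phi-\kappa)>1$,
$$\operatorname{tr}e^{-u\theta G'}\le(\operatorname{tr}e^{-\theta G'})^u\le e^{u(\Lambda^2-\Delta_0)}=e^{\Lambda^2},$$
so $\Phi(G')\le\Phi-\kappa$. It therefore suffices to derive a contradiction from the assumption $\Pr(\Delta>\Delta_0)<\omega$.

Let
$$t_1=\lfloor\theta/(2h)\rfloor,\qquad t_2=t_1+\lceil2\Lambda/(h\gamma)\rceil.$$
Since $\gamma\ge\epsilon/2$, we have $ht_2\le(\Lambda^2/2+6\Lambda)/\epsilon\le\Lambda^2/\epsilon$, and so $t_2\le\tau$. Also $\tau h^2B^2\le\nu\tau\le\omega$, which gives
$$e^{-\omega}e^{-htu}\le(1-hu)^t\le e^{-htu}\qquad(|u|\le B,\ t\le\tau).\tag{9}$$

*Step 1: the Jacobian.* For fixed draws $(x_t,\xi_t)_t$, the iterate $v_t$ is a Lipschitz function of $v_0$. So are the predictions $z=\langle A_x,X+w_tw_t^\top\rangle$ and the slopes $\ell'(z,y)$. There are finitely many such functions, so all of them are differentiable at almost every $v_0$. At such a point, $\nabla\ell'(z,y)=b\nabla z$ for some $b\in[0,\beta]$, because $\ell'$ is nondecreasing and $\beta$-Lipschitz.

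It follows that $D_t=\partial v_t/\partial v_0$ satisfies $D_0=I$ and
$$D_{t+1}=\big(I-h_t(G_{x_t}(X)+H_{x_t,t})\big)D_t,$$
where, with $w=w_t$,
$$\Pi^{1/2}H_{x,t}\Pi^{1/2}=\Gamma_x(X+ww^\top)-\Gamma_x(X)+2bA_xww^\top A_x+4\beta J_xww^\top J_x.$$
This matrix is determined before step $t$. By Lemma 1, it lies between $0$ and $9\beta|w|_x^2J_x$. By (6), both (5) and Lemma 5(a) apply to the recursion for $D_t$. Moreover, $H_t=\hat{\mathbb E}H_{x,t}$ satisfies
$$H_t\succeq0,\qquad\sum_{t<\tau}H_t\preceq9\tau N(Q).\tag{10}$$
For $t\ge t_1$, define the normalized Jacobian $U_t=e^{-\Lambda^2/2}\varrho^{-(t-t_1)}D_t$.

*Step 2: the mean of $U_{t_2}$ is small.* The coordinate $v_{0,a}$ is uniform on an interval of length at least $2\sigma/\sqrt d$, independently of the other coordinates and of the draws. Integrate the $a$-th column of $D_{t_2}$ over this interval, and use $\|v_{t_2}\|\le p+1$. The mean of that column has norm at most $(p+1)\sqrt d/\sigma$. By (9), $\varrho^{t_2-t_1}\ge e^{2\Lambda}/2$. Therefore
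$$\|\mathbb EU_{t_2}\|_F\le2(p+1)de^{-\Lambda}\le\omega.\tag{11}$$

*Step 3: $U_{t_1}$ is close to $\sqrt\rho$.* Let $L_t$ be the product in Lemma 5(b) with $Z_t=h_tG_{x_t}(X)$, so that $P=I-hG$. Then
$$D_{t+1}-L_{t+1}=(I-Z_t)(D_t-L_t)-h_tH_{x_t,t}D_t.$$
Since $|w_t|_x\le\min\{p+1,\sqrt d\|v_t\|\}$, we have
$$\|h_tH_{x_t,t}\|\le9\alpha\beta|w_t|_{x_t}^2\le\sqrt d\,\|v_t\|.$$
By (4) and (5), Lemma 5(a) also applies to the recursion for $v_t$. Thus
$$\|v_t\|_{L^4}\|D_t\|_{L^4}\le e^{6\omega}\varrho^{2t}\sigma\sqrt{(p+1)d}.$$
Unrolling the recursion in $L^2$, and using $\varrho^{2t_1}\le e^{\theta\gamma}\le e^{\Lambda^2}$, gives
$$e^{-\Lambda^2/2}\|D_{t_1}-L_{t_1}\|_{L^2}\le2\sqrt{p+1}\,\tau d\,e^{-\Lambda}\le\omega.$$

By (9) and $hB\le\omega$, corresponding eigenvalues of $P^{t_1}$ and $e^{-\theta G/2}$ have ratio in $[1-2\omega,1+2\omega]$. Hence $\|e^{-\Lambda^2/2}P^{t_1}-\sqrt\rho\|_F\le2\omega$. Finally, $(1+4\nu)^{t_1}-1\le5\omega$, so Lemma 5(b) yields
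$$\|U_{t_1}-\sqrt\rho\|_{L^2}\le\omega+\sqrt{5\omega}\,(1+2\omega)+2\omega\le0.08.\tag{12}$$

*Step 4: a comparison matrix.* Let $Y=\sqrt{\rho'}$ if $\Delta\le\Delta_0$, and $Y=0$ otherwise. The relative entropy satisfies
$$\Delta-\tfrac\theta2\operatorname{tr}(\rho'N(Q))=\operatorname{tr}\rho'(\ln\rho'-\ln\rho)\ge\|\sqrt{\rho'}-\sqrt\rho\|_F^2.\tag{13}$$
The inequality follows by expanding in the two eigenbases and using $a\ln(a/a')\ge2(a-\sqrt{aa'})$. Together with our assumption, it gives
$$\|Y-\sqrt\rho\|_{L^2}\le\sqrt{2\omega}\le0.05.\tag{14}$$

Put $M_t=G+\gamma I+H_t\succeq0$. On the event $\Delta\le\Delta_0$, (13) gives $\operatorname{tr}(\rho'N(Q))\le2\kappa$. Since $G\preceq G'$ and the entropy of $\rho'$ is at most $\ln d$, we also have
$$\theta\operatorname{tr}\big(\rho'(G+\gamma I)\big)\le\ln d-\ln\operatorname{tr}e^{-\theta G'}+\theta\gamma\le\ln d+1.$$
Combining these bounds with (10) and $h(t_2-t_1)\le3\Lambda/\gamma$ gives, in all cases,
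$$h\sum_{t=t_1}^{t_2-1}\langle Y,M_tY\rangle\le\frac{3\Lambda(\ln d+1)}{\theta\gamma}+18h\tau\kappa\le19\omega.\tag{15}$$

*Step 5: the Jacobian stays near $Y$.* For $t\ge t_1$, write
$$U_{t+1}=\Big(I-\frac h\varrho M_t\Big)U_t+\Xi_t.$$
Here $\mathbb E_t\Xi_t=0$, and (5) gives $\mathbb E_t\|\Xi_t\|_F^2\le\nu\|U_t\|_F^2$ and $0\preceq\frac h\varrho M_t\preceq I$. By (12), $\mathbb E\|U_t\|_F^2\le e^\omega(1.08)^2\le2$. Hence, with sums over $t_1\le t<t_2$,
$$\mathbb E\Big\|\sum_t\Xi_t\Big\|_F^2=\sum_t\mathbb E\|\Xi_t\|_F^2\le2\omega.$$

For any $0\preceq M\preceq I$ and any matrices $U,Y$,
$$\|(I-M)U-Y\|_F^2\le\|U-Y\|_F^2-\langle U,MU\rangle+2\langle MU,Y\rangle\le\|U-Y\|_F^2+\langle Y,MY\rangle.$$
Applying this at each step gives the pathwise inequality
$$\begin{aligned}\|U_{t_2}-Y\|_F^2\le{}&\|U_{t_1}-Y\|_F^2+h\sum_t\langle Y,M_tY\rangle+\sum_t\|\Xi_t\|_F^2\\&+2\sum_t\Big\langle\Xi_t,\Big(I-\frac h\varrho M_t\Big)U_t\Big\rangle-2\Big\langle\sum_t\Xi_t,Y\Big\rangle.\end{aligned}$$
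The fourth term has mean zero. The matrix $Y$ depends on the whole stage, so we bound the last term by Cauchy–Schwarz, using $\|Y\|_F\le1$. With (12), (14) and (15),
$$\mathbb E\|U_{t_2}-Y\|_F^2\le(0.13)^2+19\omega+2\omega+2\sqrt{2\omega}<0.16.$$
By (14), $\|U_{t_2}-\sqrt\rho\|_{L^2}\le0.45$. The matrix $\sqrt\rho$ is deterministic and has Frobenius norm 1, so $\|\mathbb EU_{t_2}\|_F\ge0.55$. This contradicts (11). □

### E. Proof of Theorem 2

*The curvature becomes small.* Let $\Phi_l=\Phi(G((1-\mu)X_{l-1}))$. On $\mathcal G_{l-1}$, we have $\Phi_l\le2B$.

On $\mathcal G_l$, (4) gives $G(X_l)\succeq G'$, where $G'$ is the matrix of Lemma 6 for stage $l$. It also gives
$$G((1-\mu)X_l)\succeq G(X_l)-3N(\mu X_l)\succeq G(X_l)-\mu BI.$$
By (8), $\Phi_{l+1}\le\Phi(G')+2\mu B=\Phi(G')+\omega\kappa/4$ on $\mathcal G_l$.

Let $V_l=\mathbb E[e^{(\Phi_l-\epsilon)/\kappa};\mathcal G_{l-1}]$. We always have $\Phi(G')\le\Phi_l$. Applying Lemma 6 when $\Phi_l\ge\epsilon$ gives
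$$V_{l+1}\le e^{\omega/4}\big((1-\omega(1-e^{-1}))V_l+1\big)\le e^{-\omega/4}V_l+2.$$
Since $V_1\le e^{2B/\kappa}=e^{\omega/(4\mu)}$, it follows that $V_l\le10/\omega$ for $l\ge1+1/\mu$. Using $u\le e^u$, we conclude that
$$\mathbb E[\Phi_l;\mathcal G_{l-1}]\le\epsilon+10\kappa/\omega\le2\epsilon\qquad(l\ge1+1/\mu).\tag{16}$$

*The objective converges.* Let $W_*$ minimize $R_S$ over $\mathcal W_1$. A minimizer exists because the Gram matrices form a compact set. Let $X_*\succeq0$ be $W_*W_*^\top$ with its diagonal entries raised to 1. The predictions are unchanged and the regularizer vanishes, so $F(X_*)=R_S(W_*)$.

For $X=(1-\mu)X_{l-1}$, convexity of $F$ gives
$$(1-\mu)F(X_{l-1})+\mu F(X_*)\ge F(X)+\mu\langle G(X),\Pi^{1/2}X_*\Pi^{1/2}\rangle\ge F(X)-\mu(p+1)\Phi_l.$$
Define $\delta_l=F(X_l)-F(X_*)-\kappa\operatorname{tr}(\Pi X_l)$. By Lemma 4, on $\mathcal G_{l-1}$,
$$\mathbb E[\delta_l\mid\text{earlier stages}]\le(1-\mu)\delta_{l-1}+\mu(p+1)\Phi_l+(p+1)\sigma^2.$$

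To restrict this inequality to $\mathcal G_l$, we need a lower bound on $\delta_l$. Since $\ell$ is 1-Lipschitz and $\operatorname{tr}(\Pi X_l)\le(n+1)\hat{\mathbb E}\operatorname{tr}_xX_l$,
$$\delta_l\ge\min_{u\ge0}\{(u-p)^2-(n+2)u-1\}\ge-O(n^2).$$
By Lemma 3, therefore,
$$\mathbb E[\delta_l;\mathcal G_l]\le(1-\mu)\mathbb E[\delta_{l-1};\mathcal G_{l-1}]+\mu(p+1)\mathbb E[\Phi_l;\mathcal G_{l-1}]+\text{negligible}.$$

Unroll this recursion up to $K$. The term $\delta_0\le1+\beta p^2$ and the terms with $l<1+1/\mu$ carry weights at most $e^{-\Lambda}$, so they are negligible. By (16), the remaining terms total at most $2(p+1)\epsilon$. On $\mathcal G_K$, we have $\kappa\operatorname{tr}(\Pi X_K)\le4\kappa(p+1)^2\Lambda\le\epsilon$. Thus
$$\mathbb E[F(X_K)-R_S(W_*);\mathcal G_K]\le(2p+3)\epsilon+\text{negligible}.\tag{17}$$

*The final rescaling.* If a row in $I_x$ is rescaled, then $u=\operatorname{tr}_xX_K>2p\ge4$. The prediction for $x$ changes by at most $u\le u^2/4\le\beta(u-p)^2$. Hence $R_S(\hat W)\le F(X_K)$. Off $\mathcal G_K$, we use $R_S(\hat W)-R_S(W_*)\le2p+1$. Together with (17) and Lemma 3, this proves the error bound.

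*The cost.* The output has $k=Kq=O(\beta\Lambda^5/\epsilon)$ columns, and $T=K\tau=O(\beta^3d\Lambda^{10}/(\bar\xi\epsilon^3))$.

Store the $n$ values $\langle A_x,X\rangle$ and the diagonal of $X$. Refreshing them costs $O(q(n+d))$ per stage, and each step (2) then costs $O(1)$. With $\bar g_t=\sum_{j<t}g_j$, summation by parts gives
$$\sum_{t<\tau}w_tg_t^\top=w_\tau\bar g_\tau^\top-\sum_{t<\tau}(w_{t+1}-w_t)\bar g_{t+1}^\top.$$
Each difference $w_{t+1}-w_t$ has at most $p$ nonzero entries, so the sketch costs $O(q(\tau+d))$ per stage. The decay of the stored columns can be applied once, at the end. The total cost is $O(Kq(\tau+n+d))=\tilde O(T+nk)$. □

### F. Proof of Theorem 5

(a) This is the standard hypercube argument of Assouad. Assume by symmetry that $m_1\ge d/2$. For $y\in\{\pm1\}$, let $\ell(z,y)=\psi(yz)$, where $\psi(u)=\frac34-u$ for $u\le\frac12$, $\psi(u)=(1-u)^2$ on $[\frac12,1]$, and $\psi(u)=0$ for $u\ge1$.

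Give each user $i$ an independent uniform sign $\chi_i$. Sample user–item pairs uniformly, and let $y=\chi_i$ with probability $(1+\delta)/2$, where $\delta=\sqrt{m_1/(8n)}\le1/2$.

The conditional risk is a convex function of $u=\chi_iz$. It equals $\frac34-\delta u$ on $[-\frac12,\frac12]$ and has a minimizer $u_*\in[\frac12,1]$. The optimal predictor $u_*\chi_i$ is therefore represented in $\mathcal W_1$, and any prediction with $u\le0$ has conditional excess risk at least $\delta/2$.

Flipping one sign changes the law of $S$ by a KL divergence of
$$\frac n{m_1}\,\delta\ln\frac{1+\delta}{1-\delta}\le\frac{4n\delta^2}{m_1}=\frac12.$$
By Pinsker's inequality, each prediction has $u\le0$ with probability at least $1/4$. Averaged over the signs, the excess risk is at least $\delta/8\ge\frac1{32}\sqrt{d/n}$.

(b) Let $\ell(z,y)=\operatorname{hub}(y-z)$. Sample uniformly from a $2k\times2k$ block whose ratings form the identity matrix. This matrix is represented in $\mathcal W_1$ and has risk zero.

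Let $Z$ be the corresponding block of a matrix of rank at most $k$, and let $P$ be the orthogonal projector onto $\ker Z$. Then $|P_{ij}|\le1$, $\langle P,Z\rangle=0$ and $\|P\|_F^2=\operatorname{tr}P\ge k$. Since $\operatorname{hub}(u)\ge cu-c^2/2$ for $|c|\le1$,
$$\sum_{i,j}\operatorname{hub}\big((I-Z)_{ij}\big)\ge\langle P,I-Z\rangle-\tfrac12\|P\|_F^2\ge\frac k2.$$
Dividing by $4k^2$ completes the proof. □
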